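\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheoremstyle{scaps}{\medskipamount}{\medskipamount}{\itshape}{\parindent}{\scshape}{.}{.5em}{}
\theoremstyle{scaps}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{The critical bias in the inverse transfer theorem for elliptically contoured generalized Linnik distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random sequences with independent random indices when the underlying sequence is attracted to a symmetric $\alpha$-stable law in $\R^r$ up to a bounded shift, called the bias. For zero bias it is known that convergence to the corresponding generalized Linnik distribution forces the normalized index to have a gamma limit. For elliptically contoured stable laws we find exactly how much bias this statement tolerates. If $\alpha$ lies outside the set $(\frac23,1)\cup(\frac25,\frac12)\cup(\frac27,\frac13)\cup\dots$, the statement fails under every positive bound on the bias. If $\alpha$ lies in this set, it holds under the bound $K$ if and only if $K<\kappa_r(\alpha)$, where $\kappa_r(\alpha)$ is the positive root of an explicit equation. The counterexamples are random sums of independent stable vectors with non-random, asymptotically negligible shifts. For a full symmetric stable law that is not elliptically contoured, a sufficiently small bias is tolerated whatever the exponent.
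\end{abstract}

\section{Introduction}

An inverse transfer theorem recovers the limit behavior of a random index from that of the randomly indexed sequence. This paper determines how far the centering assumption can be relaxed in the theorem of this kind that Korolev and Zeifman \cite{KZ19} proved for multivariate generalized Linnik limits.

Let $S$ be a full symmetric $\alpha$-stable random vector in $\R^r$, $0<\alpha\le2$. A \emph{scheme} consists of random vectors $S_n$, non-random vectors $a_n$, positive numbers $b_n\uparrow\infty$ and $d_n\uparrow\infty$, and positive integer-valued random variables $N_n\pto\infty$, each independent of $\{S_j\}_{j\ge1}$, such that
\begin{equation}\label{attr}
b_n^{-1/\alpha}(S_n-a_n)\Longrightarrow S .
\end{equation}
The \emph{bias} of the scheme is $\limsup_n b_n^{-1/\alpha}\|a_n\|$, where the norm is adapted to $S$ (see Section 2.1). For a random variable $U\ge0$ consider the relations
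\begin{gather}
d_n^{-1/\alpha}S_{N_n}\Longrightarrow U^{1/\alpha}\circ S,\label{sum}\\
b_{N_n}/d_n\Longrightarrow U,\label{index}
\end{gather}
where $\circ$ denotes a product of independent factors. If $S$ is elliptically contoured and $U=G_\nu$ is a standard gamma variable with shape parameter $\nu>0$, the limit in \eqref{sum} is the generalized Linnik distribution. Its characteristic function is $[1+(t^\top\Sigma t)^{\alpha/2}]^{-\nu}$.

Call $K\ge0$ \emph{admissible} for $(S,U)$ if \eqref{sum} implies \eqref{index} in every scheme with bias at most $K$. For elliptically contoured $S$, Theorem 5 of \cite{KZ19}, which extends \cite{K97}, shows that $K=0$ is admissible. Its Corollary 5 is the Linnik case. The direct transfer theorem used there \cite[Theorem 4]{KZ19} allows arbitrary $a_n$, so one may ask which positive $K$ are admissible.

Centered sequences were treated in dimension one by Korolev \cite{K94} and by Korolev and Zeifman \cite{KZ14}. Their criteria are stated in terms of the set of all location-scale mixing pairs that produce the given limit, and this set may contain more than one pair. Explicit criteria are available when the centering has a prescribed form, as in \cite{FT} and \cite[Theorem 4]{KZ14}. We assume only a bound on its size.

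The non-identifiability of normal location-scale mixtures goes back to Teicher \cite{T}. Nguyen and Nguyen \cite{NN} recently described it, for compactly supported mixing laws, through exit distributions of space-time Brownian motion. Two of our constructions also use stopped Brownian motion. Le, Bariletto, Rinaldo and Ho \cite{LBRH} showed that a differential equation satisfied by the kernel destroys identifiability at any mixing law whose density is bounded below on a ball of the parameter space. Our mixing law is concentrated on the axis of zero locations, so a perturbation of it must be nonnegative off the axis. We claim no novelty for non-uniqueness at $\alpha=2$, or at $\alpha=1$, where it reflects the mean value property of harmonic functions. We know of no earlier result giving uniqueness under a positive bound on the bias alone, or a critical value of such a bound.

The answer depends on whether $\alpha$ belongs to
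$$
\I=\bigcup_{k\ge1}\Big(\frac{2}{2k+1},\frac1k\Big)=\big(\tfrac23,1\big)\cup\big(\tfrac25,\tfrac12\big)\cup\big(\tfrac27,\tfrac13\big)\cup\dots
$$
We prove the following.

\begin{itemize}
\item If $S$ is elliptically contoured, $U=G_\nu$ and $\alpha\notin\I$, then no $K>0$ is admissible (Theorem \ref{main}).

\item If $S$ is elliptically contoured, $U=G_\nu$ and $\alpha\in\I$, then $K$ is admissible if and only if $K<\kappa_r(\alpha)$ (Theorem \ref{main}). The constant is defined by equation \eqref{kappa} and does not depend on $\nu$ or $\Sigma$. It is finite and at least $\sqrt{2r/\Gamma(1+2/\alpha)}$. It tends to $\sqrt r$ as $\alpha\uparrow1$, although no positive bias is tolerated at $\alpha=1$.

\item If $S$ is elliptically contoured, $\alpha\in\I$ and the bias is below $\kappa_r(\alpha)$, there is a necessary and sufficient condition for convergence under arbitrary centering, for every $U$ with $\E U^{2/\alpha}<\infty$ (Theorem \ref{criterion}).

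\item If $S$ is symmetric and full but not elliptically contoured, then an explicit $K>0$ is admissible for all $U$ (Corollary \ref{cor1}).
\end{itemize}

The alternation in $\alpha$ has a simple source. To hide a random shift with finite variance, one must add a positive multiple of $s^{2/\alpha}$ to the expansion at zero of the Laplace transform of $U$. The sign of the first fractional term in such an expansion is fixed by the integer part of its exponent (see Bingham and Doney \cite{BD}), and for $\alpha\in\I$ it is negative. However, a bound on the bias gives no moment bound on the shift, because the index may have heavy tails. The constant $\kappa_r(\alpha)$ is the bias at which sufficiently heavy tails become possible.

Section 2 contains the notation and the definition of $\kappa_r(\alpha)$. Section 3 deals with uniqueness and non-uniqueness of location-scale representations. The limit theorems are derived in Section 4.

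\section{Preliminaries}

\subsection{Notation and definitions}

Throughout, $m=2/\alpha\ge1$. Thus $\alpha\in\I$ means that $2k<m<2k+1$ for an integer $k\ge1$, and the letter $k$ is reserved for this integer. The condition $\alpha\notin\I$ means that $m$ is an integer or has an odd integer part. We write $\psi_U(s)=\E e^{-sU}$ and $\tilde f(s)=\int_0^\infty e^{-su}f(u)\,du$. The Fourier transform of a finite measure $g$ is $\hat g$, and $|\cdot|$ is the Euclidean norm.

The characteristic function of $S$ is $\exp\{-\sigma(t)^\alpha\}$, where $\sigma$ is continuous and $\sigma(ct)=|c|\sigma(t)$; see \cite{ST}. Fullness means that $\sigma(t)>0$ for $t\ne0$. Put
$$
\|x\|=\max\{|\theta^\top x|:\ \sigma(\theta)=1\}.
$$
The vector $S$ is elliptically contoured if $\sigma(t)^2=t^\top\Sigma t$ with a positive definite $\Sigma$, and then $\|x\|^2=x^\top\Sigma^{-1}x$. In proofs concerning this case we apply the map $\Sigma^{-1/2}$ and assume that $\sigma(t)=|t|$ and $\|x\|=|x|$.

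Let $\Theta$ be uniformly distributed on the unit sphere of $\R^r$ and let $\Omega(x)=\E\cos(x\Theta_1)$. Since $\E\Theta_1^2=1/r$,
\begin{equation}\label{omega}
0\le1-\Omega(x)\le2,\qquad \frac{x^2}{2r}-\frac{x^4}{24}\le1-\Omega(x)\le\frac{x^2}{2r}.
\end{equation}

\subsection{Location-scale mixtures}

A random pair $(W,V)$ in $[0,\infty)\times\R^r$ is a \emph{$U$-representation} if $W^{1/\alpha}S+V\eqd U^{1/\alpha}\circ S$ with $S$ independent of $(W,V)$. Equivalently,
\begin{equation}\label{rep}
\E\exp\{it^\top V-W\sigma(t)^\alpha\}=\psi_U(\sigma(t)^\alpha),\qquad t\in\R^r.
\end{equation}
The representation is \emph{trivial} if $V=0$ almost surely. Taking real parts in \eqref{rep} gives
\begin{equation}\label{basic}
\psi_W(s)-\psi_U(s)=\E\big[1-\cos(s^{1/\alpha}\theta^\top V)\big]e^{-sW},\qquad s\ge0,\quad\sigma(\theta)=1 .
\end{equation}
Hence $\psi_W\ge\psi_U$, and \emph{a representation is trivial if and only if $W\eqd U$}. In the elliptically contoured case, averaging over $\theta$ gives
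\begin{equation}\label{radial}
\psi_W(s)-\psi_U(s)=\E\big[1-\Omega(|V|s^{1/\alpha})\big]e^{-sW}.
\end{equation}

\begin{lemma}\label{perturb}
Let $U$ have a density $p$. Let $\mu$ be a finite positive measure on $[0,\infty)\times\R^r$ with $\mu\{(w,v):v\ne0\}>0$, and suppose that
$$
\int\exp\{it^\top v-w\sigma(t)^\alpha\}\,\mu(dw,dv)=\tilde f(\sigma(t)^\alpha),\qquad t\in\R^r,
$$
where $f$ is real and integrable and $\varepsilon f\le p$ for some $\varepsilon>0$. Then $\varepsilon\mu+(p-\varepsilon f)\,dw\otimes\delta_0$ is the law of a non-trivial $U$-representation.
\end{lemma}

\begin{proof}
This measure is positive and satisfies \eqref{rep}. Taking $t=0$ shows that its mass is one.
\end{proof}

\subsection{The critical constant}

For $x,w\ge0$ set
$$
H(x,w;z)=\int_0^\infty\big[1-\Omega(xs^{1/\alpha})\big]e^{-ws}s^{-z-1}\,ds,\qquad
\Lambda(\rho,z)=\frac{H(\rho,1;z)}{\Gamma(-z)} .
$$
By \eqref{omega} the integral converges absolutely for $0<\re z<m$, and for all $\re z<m$ if $w>0$. The function $\Lambda$ is jointly continuous for $\rho\ge0$, $\re z<m$, and analytic in $z$. For $q=\re z\in(0,m)$, changes of variable give
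\begin{equation}\label{scaling}
H(x,w;z)=w^zH(xw^{-1/\alpha},1;z)\quad(w>0),\qquad |H(x,w;z)|\le x^{\alpha q}H(1,0;q).
\end{equation}
Also, $H(\rho,1;q)=\rho^{\alpha q}H(1,\rho^{-\alpha};q)$ increases strictly from $0$ to $\infty$ as $\rho$ does. The factor $1/\Gamma(-q)$ is positive on $(1,2)\cup(3,4)\cup\dots$ and nonpositive at all other $q\ge0$. So for each integer $j\ge1$ with $2j<m$, the left-hand side of the equation
\begin{equation}\label{kappa}
\max_{0\le q\le2j}\ \frac1{\Gamma(-q)}\int_0^\infty\big[1-\Omega(\rho s^{1/\alpha})\big]e^{-s}s^{-q-1}\,ds=1
\end{equation}
is a continuous function of $\rho\ge0$ that increases strictly from $0$ to $\infty$. Denote the unique root by $\kappa^{(j)}\in(0,\infty)$. For $\alpha\in\I$ define
$$
\kappa_r(\alpha)=\kappa^{(k)} .
$$

\begin{lemma}\label{size}
For $\alpha\in\I$ we have $\kappa_r(\alpha)^2\ge2r/\Gamma(1+2/\alpha)$. Moreover, $\kappa_r(\alpha)^2\to2r/(2k)!$ as $\alpha\uparrow1/k$.
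\end{lemma}

\begin{proof}
For $0\le q\le2k$ the reflection formula gives
$$
|1/\Gamma(-q)|=\Gamma(1+q)|\sin\pi q|/\pi\le(m-q)\Gamma(1+q).
$$
The function $\log\Gamma(1+x)$ is convex and vanishes at zero, so it is superadditive. Together with \eqref{omega} this yields
$$
\Lambda(\rho,q)\le\frac{\rho^2}{2r}\Gamma(1+m-q)\Gamma(1+q)\le\frac{\rho^2}{2r}\Gamma(1+m),
$$
which proves the inequality. For $2k-1<q<2k$, \eqref{omega} also gives
$$
\Lambda(\rho,q)\ge\frac{\rho^2\Gamma(m-q)}{2r\Gamma(-q)}-\frac{\rho^4\Gamma(2m-q)}{24\Gamma(-q)} .
$$
If first $m\downarrow2k$ and then $q\uparrow2k$, the right-hand side tends to $\rho^2(2k)!/(2r)$. Hence any $\rho$ with $\rho^2>2r/(2k)!$ exceeds $\kappa_r(\alpha)$ when $\alpha<1/k$ is close enough to $1/k$.
\end{proof}

\section{Location-scale representations of scale-mixed stable distributions}

\subsection{Uniqueness}

The first lemma shows that below the critical constant $W$ inherits moments from $U$. Its proof adapts Landau's argument on the singularity of a Laplace transform at its abscissa of convergence (see \cite[Chapter II]{W}) to an integral with a random analytic multiplier.

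\begin{lemma}\label{moments}
Let $S$ be elliptically contoured, let $j\ge1$ be an integer with $2j<m$, and let $\E U^{2j}<\infty$. Suppose that a $U$-representation satisfies $\|V\|\le KW^{1/\alpha}+T$, where $0\le K<\kappa^{(j)}$ and $T\ge0$ is a random variable with $\E T^{2j\alpha}<\infty$. Then $\E W^l=\E U^l$ for $l=1,\dots,2j$.
\end{lemma}

\begin{proof}
For $0<q<1$ and $w\ge0$ we have $\int_0^\infty(e^{-ws}-1)s^{-q-1}ds=\Gamma(-q)w^q$. Since $\psi_W\ge\psi_U$, it follows that $\E W^q\le\E U^q<\infty$. Integrating \eqref{radial} against $s^{-q-1}ds$ gives
\begin{equation}\label{mellin}
\E\Big[W^q-\frac{H(|V|,W;q)}{\Gamma(-q)}\Big]=\E U^q,\qquad0<q<1 .
\end{equation}

Fix $K'\in(K,\kappa^{(j)})$ and let $A=\{W\ge1,\ |V|\le K'W^{1/\alpha}\}$. On $A^c$ either $W<1$ or $(K'-K)W^{1/\alpha}<T$. In both cases $W^{1/\alpha}+|V|$ is at most a constant multiple of $1+T$. By \eqref{scaling}, the function
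$$
F(z)=\E U^z-\E\Big[W^z-\frac{H(|V|,W;z)}{\Gamma(-z)};\,A^c\Big]
$$
is therefore analytic for $0<\re z<2j$ and bounded on the interval $[1,2j)$.

On $A$ put $\chi(z)=1-\Lambda(|V|W^{-1/\alpha},z)$. This random analytic function has a non-random bound on each compact subset of $\{\re z<m\}$. Since $K'<\kappa^{(j)}$, there is a non-random $\delta>0$ such that $\chi(q)\ge\delta$ for all $q\in[0,2j]$. Let $q_*=\sup\{q\le2j:\E W^q<\infty\}\ge1$. From \eqref{scaling}, \eqref{mellin} and analytic continuation we get
\begin{equation}\label{F}
F(z)=\E[W^z\chi(z);A],\qquad0<\re z<q_* .
\end{equation}

Suppose that $q_*<2j$. Choose $\eta>0$ so that the disc $|z-q_*|\le2\eta$ lies in the strip $0<\re z<2j$, and let $C$ bound $|F|$ and $|\chi|$ on this disc. For $q\in(q_*-\eta,q_*)$ the numbers
$$
x_n=\E\big[W^q(\eta\log W)^n;A\big]/n!,\qquad n\ge0,
$$
are finite and nonnegative. Differentiating \eqref{F} $n$ times gives
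$$
\frac{\eta^nF^{(n)}(q)}{n!}=\sum_{l=0}^n\E\Big[W^q\frac{(\eta\log W)^l}{l!}\cdot\frac{\eta^{n-l}\chi^{(n-l)}(q)}{(n-l)!};\,A\Big].
$$
The term with $l=n$ is at least $\delta x_n$. Cauchy's inequalities, applied to the left-hand side and to the other terms, give
$$
\delta x_n\le C(1+x_0+\dots+x_{n-1}).
$$
By induction $x_n\le(1+C/\delta)^{n+1}$. Put $\varepsilon=\frac12\eta/(1+C/\delta)$. Then
$$
\E[W^{q+\varepsilon};A]=\sum_{n\ge0}x_n(\varepsilon/\eta)^n<\infty .
$$
The contribution of $A^c$ is finite too, because $q+\varepsilon<2j$. As $\varepsilon$ does not depend on $q$, we may take $q>q_*-\varepsilon$, which contradicts the definition of $q_*$.

Thus $q_*=2j$. By \eqref{F}, $\delta\,\E[W^q;A]\le F(q)$ stays bounded as $q\uparrow2j$. So $\E W^{2j}<\infty$, and hence $\E|V|^{2j\alpha}<\infty$. Since $2j\alpha<2$, the ratio $(1-\Omega(x))/x^{2j\alpha}$ is bounded and tends to zero as $x\to0$. Dominated convergence in \eqref{radial} gives $\psi_W(s)-\psi_U(s)=o(s^{2j})$ as $s\to0$. The Taylor coefficients of the two transforms therefore agree up to order $2j$.
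\end{proof}

\begin{theorem}\label{unique}
Let $S$ be elliptically contoured, $\alpha\in\I$ and $\E U^{2/\alpha}<\infty$. Suppose that a $U$-representation satisfies $\|V\|\le KW^{1/\alpha}+T$, where $0\le K<\kappa_r(\alpha)$, $T\ge0$ and $\E T^{2k\alpha}<\infty$. Then it is trivial.
\end{theorem}

\begin{proof}
Let $e_{2k}(x)=\sum_{l=0}^{2k}(-x)^l/l!$. For $x\ge0$,
$$
0\le e_{2k}(x)-e^{-x}\le\min\{x^{2k},x^{2k+1}\}.
$$
By Lemma \ref{moments}, $\psi_W(s)\le\E e_{2k}(sW)=\E e_{2k}(sU)$. Since $2k<m<2k+1$ and $\E U^m<\infty$, dominated convergence gives
$$
\psi_W(s)-\psi_U(s)\le\E\min\{(sU)^{2k},(sU)^{2k+1}\}=o(s^m)\qquad(s\to0).
$$
Divide \eqref{radial} by $s^m$ and apply Fatou's lemma. We obtain $\E|V|^2/(2r)\le0$.
\end{proof}

Without ellipticity there is a simpler obstruction. Let
$$
D=\inf_Q\frac{\max\{Q(\theta):\sigma(\theta)=1\}}{\min\{Q(\theta):\sigma(\theta)=1\}},
$$
where $Q$ runs over the positive definite quadratic forms. If $D=1$, then $\sigma^2$ is a pointwise limit of quadratic forms and hence is itself a quadratic form. So $D>1$ unless $S$ is elliptically contoured.

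\begin{theorem}\label{nonell}
Suppose that $S$ is not elliptically contoured and that
\begin{equation}\label{K0}
K^2<12\,(1-1/D)\,\Gamma(2/\alpha)/\Gamma(4/\alpha).
\end{equation}
Then, for any $U\ge0$, every $U$-representation with $\|V\|\le KW^{1/\alpha}$ is trivial.
\end{theorem}

\begin{proof}
Write $V=W^{1/\alpha}\xi$ with $\|\xi\|\le K$ and $\xi=0$ on $\{W=0\}$. By \eqref{basic}, whenever $\sigma(\theta)=1$,
$$
J:=\int_0^\infty\big[\psi_W(s)-\psi_U(s)\big]\frac{ds}s=\E\int_0^\infty\big[1-\cos(y^{1/\alpha}\theta^\top\xi)\big]e^{-y}\frac{dy}y .
$$
Put $Q(\theta)=\frac12\Gamma(m)\E(\theta^\top\xi)^2$ and $\varepsilon=K^2\Gamma(2m)/(12\Gamma(m))$, so that $\varepsilon<1-1/D$. From $x^2/2-x^4/24\le1-\cos x\le x^2/2$ and $|\theta^\top\xi|\le K$ we get $(1-\varepsilon)Q(\theta)\le J\le Q(\theta)$. If the representation is non-trivial, then $J>0$. In that case $Q$ is positive definite and $D\le1/(1-\varepsilon)<D$, which is impossible.
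\end{proof}

\subsection{Non-trivial representations of the generalized Linnik distribution}

In Sections 3.2 and 3.3 the vector $S$ is elliptically contoured. For $\gamma\ge1$ let
$$
h_\gamma(u)=\frac{(u-1)^\gamma e^{-2(u-1)}}{\Gamma(\gamma+1)}\mathbf 1(u\ge1),\qquad\text{so that}\quad\tilde h_\gamma(s)=\frac{e^{-s}}{(s+2)^{\gamma+1}} .
$$
For each $\nu>0$, $h_\gamma$ is bounded by a constant multiple of the density $u^{\nu-1}e^{-u}/\Gamma(\nu)$ of $G_\nu$.

\begin{lemma}\label{positive}
Let $\gamma\ge1$ be an integer or have an odd integer part. Then there are $\lambda>0$ and an integrable function $\ell_\gamma\ge0$, vanishing on $[0,1)$, such that $\tilde\ell_\gamma(s)=(s^\gamma+\lambda)\tilde h_\gamma(s)$.
\end{lemma}

\begin{proof}
The coefficients $\beta_n=(-1)^n\binom\gamma n=\frac1{n!}\prod_{l=0}^{n-1}(l-\gamma)$ are absolutely summable. By the assumption on $\gamma$, they are nonnegative for $n>\gamma$. The function
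$$
\frac{s^\gamma}{(s+2)^{\gamma+1}}=\frac1{s+2}\Big(1-\frac2{s+2}\Big)^\gamma=\sum_{n\ge0}\frac{\beta_n2^n}{(s+2)^{n+1}}
$$
is the Laplace transform of the integrable function $e^{-2y}\sum_n\beta_n(2y)^n/n!$. So the required transform is obtained by setting
$$
\ell_\gamma(1+y)=e^{-2y}\Big[\sum_{n\ge0}\frac{\beta_n(2y)^n}{n!}+\frac{\lambda y^\gamma}{\Gamma(\gamma+1)}\Big],\qquad y\ge0 .
$$
The terms of the series with $n>\gamma$ are nonnegative. The others form a polynomial of degree at most $\gamma$ that equals one at $y=0$. Hence the bracket is nonnegative for all $y\ge0$ if $\lambda$ is large enough.
\end{proof}

\begin{theorem}\label{outside}
Let $S$ be elliptically contoured and $\nu>0$.

{\rm(a)} If $\alpha\notin\I$, then for every $K>0$ there is a non-trivial $G_\nu$-representation with $\|V\|\le K\min\{1,W^{1/\alpha}\}$.

{\rm(b)} If $\alpha\in\I$, then there is a non-trivial $G_\nu$-representation with $\E\|V\|^q<\infty$ for all $0<q<2k\alpha$.
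\end{theorem}

\begin{proof}
(a) Let $B$ be the Brownian motion in $\R^r$ with $\E e^{it^\top B_y}=e^{-y|t|^2}$, and let $\tau$ be the first time at which $|B_y|=K$. Take $\lambda$ from Lemma \ref{positive} with $\gamma=m$. Define two finite measures on the closed ball of radius $K$ by
$$
g_0(A)=\E\big[e^{-\lambda\tau};B_\tau\in A\big],\qquad g_1(A)=\E\int_0^\tau e^{-\lambda y}\mathbf 1(B_y\in A)\,dy .
$$
Optional stopping of the bounded martingale
$$
e^{it^\top B_y-\lambda y}+(\lambda+|t|^2)\int_0^ye^{it^\top B_x-\lambda x}\,dx
$$
gives $\hat g_0(t)+(\lambda+|t|^2)\hat g_1(t)=1$. Let $\mu=h_m\,dw\otimes g_0+\ell_m\,dw\otimes g_1$. For $s=|t|^\alpha$ we have $s^m=|t|^2$, and therefore
$$
\int e^{it^\top v-ws}\,\mu(dw,dv)=\tilde h_m(s)\big[\hat g_0(t)+(s^m+\lambda)\hat g_1(t)\big]=\tilde h_m(s).
$$
The measure $\mu$ is concentrated on $\{w\ge1,\ |v|\le K\}$ and charges $\{|v|=K\}$. Apply Lemma \ref{perturb} with $f=h_m$.

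(b) Take $\lambda$ from Lemma \ref{positive} with $\gamma=2k$, and put $\beta=2k\alpha<2$. Let $S'$ have the characteristic function $e^{-|t|^\beta}$, and let $g$ be $\lambda^{-1}$ times the law of $(G_1/\lambda)^{1/\beta}\circ S'$. Then $\hat g(t)=(\lambda+|t|^\beta)^{-1}$, and $g$ has finite moments of all positive orders below $\beta$. Since $\tilde\ell_{2k}(|t|^\alpha)\hat g(t)=\tilde h_{2k}(|t|^\alpha)$, Lemma \ref{perturb} applies with $\mu=\ell_{2k}\,dw\otimes g$ and $f=h_{2k}$.
\end{proof}

By part (a) and Theorem \ref{unique}, a non-trivial $G_\nu$-representation with bounded $V$ exists if and only if $2/\alpha$ is an integer or has an odd integer part. Part (b) shows that the exponent $2k\alpha$ in Theorem \ref{unique} cannot be lowered. We next show that $\kappa_r(\alpha)$ cannot be raised. To this end we write a mixture with a fixed ratio $|v|/w^{1/\alpha}$ as a signed pure scale mixture.

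\begin{lemma}\label{ray}
Let $\rho>0$. Let either $M(z)=e^{z^2/2}$, or $M(z)=e^{z^2/2}q_0/(q_0-z)$, where $q_0\in(0,m)$ satisfies $\Lambda(\rho,q_0)=1$. Let $R>0$ satisfy $\E R^z=M(z)$ for $\re z\le0$. Thus $R$ is a lognormal variable, multiplied in the second case by an independent Pareto variable. Then there is a real continuous function $f$ on $(0,\infty)$ such that $f(u)=O(u^a)$ as $u\to0$ for every $a>0$,
\begin{equation}\label{tail}
\lim_{u\to\infty}u^{m+1}f(u)=c_*:=-\frac{\rho^2M(m)}{2r\,\Gamma(-m)}
\end{equation}
$($with $c_*=0$ for integer $m)$, and
\begin{equation}\label{lap}
\E\,\Omega\big(\rho(sR)^{1/\alpha}\big)e^{-sR}=\tilde f(s),\qquad s\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{omega}, the difference
$$
H(\rho,1;z)-\frac{\rho^2}{2r}\Gamma(m-z)=\int_0^\infty\Big[1-\Omega(\rho s^{1/\alpha})-\frac{\rho^2s^m}{2r}\Big]e^{-s}s^{-z-1}ds
$$
extends analytically to $\re z<2m$ and is bounded on closed vertical strips in this half-plane. Put $\Phi(z)=[1-\Lambda(\rho,z)]M(z)$. The pole of $M$ at $q_0$, if present, is cancelled by the zero of the first factor. Since $2m\ge m+1$, the function $\Phi(z)-c_*/(m-z)$ is analytic for $\re z<m+1$.

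By Stirling's formula, $1/\Gamma(-z)=O(e^{2|\im z|})$ in vertical strips. Hence $\Phi(z)=O(e^{-(\im z)^2/4})$ as $|\im z|\to\infty$ in each closed vertical strip of $\{\re z<m+1\}$. Define
$$
f(u)=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}\Phi(z)u^{-z-1}dz,\qquad x<m .
$$
This function does not depend on $x$ and is continuous. It is real because $\Phi(\bar z)=\overline{\Phi(z)}$. It satisfies $|f(u)|\le C_xu^{-x-1}$ for every $x<m$, which gives the bound at zero. Moving the contour to $\re z=m+\frac12$ gives $f(u)=c_*u^{-m-1}+O(u^{-m-3/2})$, which proves \eqref{tail}.

By Fourier inversion, $\int_0^\infty u^zf(u)\,du=\Phi(z)$ for $\re z<m$. Integrate both sides of \eqref{lap} against $s^{-z-1}ds$ with $\re z<0$. Both integrals converge absolutely. The right-hand side gives $\Gamma(-z)\Phi(z)$. The left-hand side gives $M(z)[\Gamma(-z)-H(\rho,1;z)]$, which is the same. Both sides of \eqref{lap} are continuous on $[0,\infty)$, so they coincide by the uniqueness of Mellin transforms.
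\end{proof}

Let $\mu_\rho$ be the law of $(R,\rho R^{1/\alpha}\Theta)$, with $\Theta$ independent of $R$. Relation \eqref{lap} says that $\mu_\rho$ and $f$ satisfy the integral identity of Lemma \ref{perturb}.

\begin{theorem}\label{critical}
Let $S$ be elliptically contoured, $\alpha\in\I$ and $\nu>0$. There is a non-trivial $G_\nu$-representation in which $W>0$, the ratio $\|V\|/W^{1/\alpha}$ takes only the values $0$ and $\kappa_r(\alpha)$, and $\E W^{2k}=\infty$.
\end{theorem}

\begin{proof}
Let $\rho=\kappa_r(\alpha)$, and let $q_0\in(1,2k)$ be a point at which the maximum in \eqref{kappa}, with $j=k$, is attained. Then $\Lambda(\rho,q_0)=1$, so the second case of Lemma \ref{ray} applies. We have $M(m)<0$ because $q_0<m$, and $\Gamma(-m)<0$ because $2k<m<2k+1$. Thus $c_*<0$, and $f(u)<0$ for all large $u$. Since $f$ is continuous and $f(u)=O(u^\nu)$ at zero, $f$ is bounded above by a constant multiple of the density of $G_\nu$. Apply Lemma \ref{perturb} with $\mu=\mu_\rho$. Finally, $\E W^{2k}\ge\varepsilon\,\E R^{2k}=\infty$.
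\end{proof}

\subsection{Other mixing distributions}

\begin{theorem}\label{other}
Let $S$ be elliptically contoured. A non-trivial $U$-representation with $\|V\|\le KW^{1/\alpha}$ exists for every $K>0$ in each of the following cases:

{\rm(a)} $1\le\alpha\le2$ and $\P(U>0)>0$;

{\rm(b)} $0<\alpha\le2$ and $U$ has a density with $p(u)\ge c\min\{u^a,u^{-1-2/\alpha}\}$ for all $u>0$ and some $a,c>0$.
\end{theorem}

\begin{proof}
(a) Here $1\le m\le2$, so there is a L\'evy process $L$ without negative jumps such that $\E e^{-sL_y}=e^{ys^m}$ for $s\ge0$; see \cite[Chapters VII, VIII]{B}. For $m=1$ it is $L_y=-y$. Let $B$ be the Brownian motion used above, independent of $L$. The process $\exp\{it^\top B_y-|t|^\alpha L_y\}$ is a martingale with mean one. Stop it at
$$
\tau=\min\big\{1,\ \inf\{y:\ |B_y|=2^{-1/\alpha}K\ \text{ or }\ L_y\le-\tfrac12\}\big\}>0 .
$$
The pair $(W_0,V_0)=(1+L_\tau,B_\tau)$ then satisfies \eqref{rep} with $U=1$. We have $W_0\ge\frac12$, hence $|V_0|\le KW_0^{1/\alpha}$. Also $\E|V_0|^2=2r\E\tau>0$. With $U$ independent of this pair, $(UW_0,U^{1/\alpha}V_0)$ is the required representation.

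(b) Use the first case of Lemma \ref{ray} with $\rho=K$. Then $|f|$ is bounded by a constant multiple of $p$, and Lemma \ref{perturb} applies with $\mu=\mu_K$.
\end{proof}

Part (b) shows that the order $2/\alpha$ of the moment of $U$ in Theorem \ref{unique} cannot be lowered either.

\section{Convergence of biased random sequences with independent indices}

\subsection{Reduction to location-scale representations}

Given a scheme and vectors $c_n\in\R^r$, put
$$
Z_n=d_n^{-1/\alpha}(S_{N_n}-c_n),\qquad W_n=b_{N_n}/d_n,\qquad V_n=d_n^{-1/\alpha}(a_{N_n}-c_n).
$$
The next lemma is a version of the compactness argument of \cite{K94,KZ14}. We prove it in the form needed here.

\begin{lemma}\label{reduce}
{\rm(a)} If $(W_n,V_n)\Longrightarrow(W,V)$ along a subsequence, then $Z_n\Longrightarrow W^{1/\alpha}S+V$ along it, with $S$ independent of $(W,V)$.

{\rm(b)} Let the bias be at most $K<\infty$ and let $Z_n\Longrightarrow U^{1/\alpha}\circ S$. Then the sequence $(W_n,V_n)$ is tight. Each of its limit points is a $U$-representation with $\|V\|\le KW^{1/\alpha}+C$, where $C=\sup_nd_n^{-1/\alpha}\|c_n\|$ is finite.
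\end{lemma}

\begin{proof}
(a) Let $Y_j=b_j^{-1/\alpha}(S_j-a_j)$, so that $Z_n=W_n^{1/\alpha}Y_{N_n}+V_n$. Let $\varphi_j$ and $\varphi$ be the characteristic functions of $Y_j$ and $S$. By \eqref{attr} and $N_n\pto\infty$ we have $\E|\varphi_{N_n}(t)-\varphi(t)|\to0$ for every $t$. The pair $(W_n,V_n)$ is a function of $N_n$. Conditioning on $N_n$ in the joint characteristic function therefore shows that $(W_n,V_n,Y_{N_n})\Longrightarrow(W,V,S)$, with $S$ independent of $(W,V)$.

(b) Let primes denote independent copies. Choose $\eta>0$ with $\P(\|S-S'\|\le2\eta)<\frac14$. There is $j_0$ such that for all $j\ge j_0$ and $v\in\R^r$,
$$
\P(\|Y_j-v\|\le\eta)^2\le\P(\|Y_j-Y_j'\|\le2\eta)\le\tfrac14 .
$$
Conditioning on $N_n$ gives, for $x>0$,
$$
\P(\|Z_n\|>x)\ge\tfrac12\,\P\big(\eta W_n^{1/\alpha}\ge x,\ N_n\ge j_0\big).
$$
So $W_n$ is tight. Since $Y_{N_n}\Longrightarrow S$, the sequence $V_n=Z_n-W_n^{1/\alpha}Y_{N_n}$ is tight as well. The vectors $\xi_j=b_j^{-1/\alpha}a_j$ are bounded. Hence the non-random sequence $d_n^{-1/\alpha}c_n=W_n^{1/\alpha}\xi_{N_n}-V_n$ is tight, that is, $C<\infty$. For each $\varepsilon>0$,
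$$
\P\big(\|V_n\|\le(K+\varepsilon)W_n^{1/\alpha}+C\big)\to1 .
$$
The inequality defines a closed set, so it holds almost surely for every limit point. By part (a), every limit point is a $U$-representation.
\end{proof}

Conversely, every representation in the cone $\|v\|\le Kw^{1/\alpha}$ arises from sums of independent vectors.

\begin{lemma}\label{realize}
Let $K>0$ and let $X_1,X_2,\dots$ be independent copies of $S$. There are non-random vectors $e_j=O(j^{1/\alpha-1}\log j)$, $j\to\infty$, such that $a_n=e_1+\dots+e_n$ satisfies $\|a_n\|\le Kn^{1/\alpha}$ and the sums
\begin{equation}\label{sums}
S_n=(X_1+e_1)+\dots+(X_n+e_n)
\end{equation}
have the following property. For every $U$-representation with $\|V\|\le KW^{1/\alpha}$ there are indices $N_n\ge\sqrt n$, independent of $\{X_j\}$, such that $N_n/n\Longrightarrow W$ and $n^{-1/\alpha}S_{N_n}\Longrightarrow U^{1/\alpha}\circ S$.
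\end{lemma}

\begin{proof}
Let $\mathcal B=\{x:\|x\|\le K\}$. There is a Lipschitz map of the $r$-dimensional torus onto $\mathcal B$: take a large multiple of $(\sin x_1,\dots,\sin x_r)$ and retract radially onto $\mathcal B$. Compose it with a linear winding of the torus that has rationally independent frequencies. The winding is dense, and any two of its arcs of equal length are translates of each other. We obtain a Lipschitz curve $\zeta:\R\to\mathcal B$ such that, for each $\varepsilon>0$, the image of every sufficiently long interval is $\varepsilon$-dense in $\mathcal B$.

Put $\xi_j=\zeta(\log^2j)$, $a_j=j^{1/\alpha}\xi_j$, $a_0=0$ and $e_j=a_j-a_{j-1}$. Since $\xi_j-\xi_{j-1}=O(j^{-1}\log j)$, the bound on $e_j$ holds. Fix $w\ge0$, $x\in\mathcal B$ and $\varepsilon>0$. As $j$ runs through $[n(w+\varepsilon),n(w+2\varepsilon)]$, the points $\log^2j$ cross an interval whose length tends to infinity, in steps that tend to zero. It follows that
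\begin{equation}\label{dense}
\min_{j\ge\sqrt n}\big(|j/n-w|+\|\xi_j-x\|\big)\to0\qquad(n\to\infty).
\end{equation}

Take $(W,V)$ independent of $\{X_j\}$ and write $V=W^{1/\alpha}\xi$ with $\xi\in\mathcal B$. Let $N_n$ be the least minimizer in \eqref{dense} for $(w,x)=(W,\xi)$. Then $(N_n/n,\xi_{N_n})\to(W,\xi)$ almost surely. By stability,
$$
n^{-1/\alpha}S_{N_n}\eqd(N_n/n)^{1/\alpha}(S+\xi_{N_n})\Longrightarrow W^{1/\alpha}S+V\eqd U^{1/\alpha}\circ S .\qedhere
$$
\end{proof}

With $b_n=d_n=n$, Lemma \ref{realize} produces a scheme with bias at most $K$. Recall that a representation is trivial exactly when $W\eqd U$. Lemma \ref{reduce}(b) with $c_n=0$ and Lemma \ref{realize} thus give the equivalence
\begin{equation}\label{equiv}
K\text{ is admissible}\iff\text{every $U$-representation with }\|V\|\le KW^{1/\alpha}\text{ is trivial}.
\end{equation}

\subsection{The critical bias for generalized Linnik and related limits}

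\begin{theorem}\label{main}
Let $S$ be elliptically contoured and $U=G_\nu$, $\nu>0$.

{\rm(a)} If $\alpha\notin\I$, then $K$ is admissible if and only if $K=0$.

{\rm(b)} If $\alpha\in\I$, then $K$ is admissible if and only if $K<\kappa_r(\alpha)$.

Whenever $K$ is not admissible, there is a scheme of the form \eqref{sums}, with $b_n=d_n=n$ and bias at most $K$, in which $n^{-1/\alpha}S_{N_n}\Longrightarrow G_\nu^{1/\alpha}\circ S$ while $N_n/n$ has no limit distribution.
\end{theorem}

\begin{proof}
By \eqref{equiv}, part (a) follows from Theorem \ref{outside}(a). Part (b) follows from Theorem \ref{unique} with $T=0$ and from Theorem \ref{critical}. For the last assertion, apply Lemma \ref{realize} to a non-trivial representation for even $n$ and to $(G_\nu,0)$ for odd $n$. The summands are the same in both cases.
\end{proof}

The summands in \eqref{sums} are not identically distributed, but after division by $n^{1/\alpha}$ they are uniformly asymptotically negligible. For $\alpha>1$ we even have $e_j\to0$.

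Below the critical bias the random sequence may also be centered arbitrarily.

\begin{theorem}\label{criterion}
Let $S$ be elliptically contoured, $\alpha\in\I$ and $\E U^{2/\alpha}<\infty$. Consider a scheme with bias less than $\kappa_r(\alpha)$ and any $c_n\in\R^r$. Then
$$
d_n^{-1/\alpha}(S_{N_n}-c_n)\Longrightarrow U^{1/\alpha}\circ S
$$
if and only if $b_{N_n}/d_n\Longrightarrow U$ and $d_n^{-1/\alpha}(a_{N_n}-c_n)\pto0$.
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{reduce}(a). For necessity, Lemma \ref{reduce}(b) and Theorem \ref{unique} with $T=C$ show that the tight sequence $(W_n,V_n)$ has the single limit point $(U,0)$.
\end{proof}

\begin{corollary}\label{cor1}
Let $S$ be full and symmetric $\alpha$-stable. If $S$ is not elliptically contoured, then every $K$ satisfying \eqref{K0} is admissible for every $U$. Consequently, some $K>0$ is admissible for $(S,G_\nu)$ if and only if $\alpha\in\I$ or $S$ is not elliptically contoured.
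\end{corollary}

\begin{proof}
Combine \eqref{equiv} with Theorems \ref{nonell} and \ref{main}.
\end{proof}

The last statement concerns the other limit laws singled out in \cite{KZ19}. Let $0<\delta<1$, and let $Y_\delta$ be a positive stable variable with Laplace transform $e^{-s^\delta}$. The variable $M_{\delta,\nu}=Y_\delta\circ G_\nu^{1/\delta}$ has the generalized Mittag-Leffler distribution. For elliptically contoured $S$ and $U=M_{\delta,\nu}$, the limit in \eqref{sum} is the generalized Linnik law with the smaller exponent $\alpha\delta$ \cite[Theorem 2]{KZ19}.

\begin{corollary}\label{cor2}
Let $S$ be elliptically contoured.

{\rm(a)} If $1\le\alpha\le2$ and $\P(U>0)>0$, then no $K>0$ is admissible.

{\rm(b)} If $U=M_{\delta,\nu}$ with $0<\delta<1$, then no $K>0$ is admissible, for any $\alpha\in(0,2]$.

{\rm(c)} If $U$ is a positive constant, then some $K>0$ is admissible if and only if $\alpha<1$.
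\end{corollary}

\begin{proof}
We use \eqref{equiv} in each part. Part (a) is Theorem \ref{other}(a).

(b) The density of $M_{\delta,\nu}$ is $p(u)=\E\,Y_\delta^{-1}g(u/Y_\delta)$, where $g(x)=\delta x^{\delta\nu-1}e^{-x^\delta}/\Gamma(\nu)$. For $u\le1$, restricting the expectation to $\{1\le Y_\delta\le2\}$ gives $p(u)\ge c_1u^{\delta\nu-1}$. For $u\ge1$, restricting it to $\{u\le Y_\delta\le2u\}$ gives
$$
p(u)\ge c_2u^{-1}\P(u\le Y_\delta\le2u)\ge c_3u^{-1-\delta}.
$$
The constants are positive and $\delta<2/\alpha$, so Theorem \ref{other}(b) applies.

(c) The case $\alpha\ge1$ is covered by (a). If $\alpha<1$, then $m>2$ and $\kappa^{(1)}$ is defined. For $K<\kappa^{(1)}$, Lemma \ref{moments} with $j=1$ gives $\E W=U$ and $\E W^2=U^2$. Hence $W=U$ almost surely, and the representation is trivial.
\end{proof}

{\sc Remark.} In Corollary \ref{cor2}(c) and in the non-elliptical case of Corollary \ref{cor1} we have shown that the critical bias is positive, but we have not found its value. Asymmetric stable laws are not treated here.

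\end{document}
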